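# Sharp 3/2 and 2/3 Power Laws for Quantized Edge Agreement of Double Integrators with a Simple Oscillatory Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard second-order agreement protocol with quantized relative measurements on a directed graph with a spanning tree. The usual estimates treat the quantization error as a worst-case disturbance. We show that for fine quantizers most of this error cancels along oscillatory trajectories, and we compute what remains. Let $\gamma$ be the convergence rate of the unquantized double-integrator network, and suppose that its slowest mode is a simple oscillatory pair. A logarithmic quantizer of small interval $h$ then changes the rate by $O(h^{3/2})$. Under two explicit nondegeneracy conditions this order is attained with both signs, so a coarser quantizer can be faster. Near a simple stability boundary we obtain the exact asymptotic rate and the thresholds between agreement, sustained oscillation and divergence. The admissible interval there has order $\gamma^{2/3}$, whereas the sector bound can certify only order $\gamma$. If the critical mode also excites every edge, the agreement radius under a uniform quantizer of interval $\delta$ is asymptotic to $\delta(\Gamma_u/\gamma)^{2/3}$, in place of the worst-case order $\delta/\gamma$. The constants are explicit in the eigenvectors of the edge Laplacian and the Hurwitz zeta function. We also prove a rate estimate, without a claim of sharpness, for arbitrary dominant modes and small Lipschitz nonlinearities.

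**Keywords:** edge agreement, edge Laplacian, quantized measurements, sector bound, stationary phase.

## 1. Introduction

When agents measure only their differences from their neighbours, the natural state of a network lives on its edges. Zelazo and Mesbahi [1] developed this view through the edge Laplacian, and Zeng, Wang and Zheng [2] carried it over to directed graphs. It suits quantized sensing well, since each quantizer acts on one edge variable.

Agreement from quantized relative measurements was studied on undirected graphs in [4–6]. Liu, Cao and De Persis [6] also observed that quantized second-order networks can oscillate when the graph is directed. For directed graphs with a spanning tree, Zeng, Wang and Zheng [3] asked how the quantization interval determines the convergence properties. They bounded the agreement radius for uniform quantizers. For logarithmic quantizers they obtained a rate estimate that decreases linearly with the interval, and concluded that coarser quantization slows convergence. Dynamic quantizers were treated in [7].

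The estimates of [3] use only the size of the quantization error. This is the sector bound method, which Fu and Xie [8] showed to be nonconservative for quadratic stabilization problems in discrete time. Finer sufficient conditions appear in [9,10]. To our knowledge, none of these works determines the true order of the effect of a quantizer on the rate or the radius. The survey [11] lists the rigorous description of quantization effects on consensus, for general agent dynamics, as an open question.

The mechanism studied here is simple. The quantization error is a sawtooth function of the measured signal, so it averages out while the signal moves and accumulates near its turning points. For a prescribed sinusoid in open loop this is classical: see the describing function of a quantizer [12] and Blachman's analysis of quantized sinusoids [13]. We also borrow van der Corput's sublevel argument, as presented in [14], and the idea of phase locking for circle maps. The new step is to control every solution of the discontinuous closed loop, including sliding solutions, over infinite time.

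The contributions are as follows, with $\gamma$ the rate of the ideal linear network.

1. On every digraph with a spanning tree, a fine logarithmic quantizer and a nonlinearity with small Lipschitz constant $\xi$ change the rate by $O\big((\xi+h^{1+1/p})^{1/J}\big)$. The integers $p$ and $J$ describe the dominant eigenvalues. When these are semisimple, $J=1$ and there is no term linear in $h$ (Theorem 1).
2. For double integrators with a simple, stable, nondegenerate oscillatory dominant mode, the change has exact order $h^{3/2}$ along suitable sequences and takes both signs (Theorem 2).
3. For double integrators near a simple stability boundary, we find the exact asymptotic rate and the agreement threshold under logarithmic quantization (Theorem 3). If the critical mode excites every edge, we also find the exact asymptotic radius under uniform quantization (Theorem 4). Both results prove that sustained oscillations occur on directed networks whose unquantized protocol converges.

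Section 2 collects the preliminaries. Section 3 formulates the problem and proves the results. Section 4 gives two examples, and Section 5 concludes.

## 2. Basic Notions and Preliminary Results

Let $\mathcal G$ be a digraph with $N\ge2$ nodes, $L$ edges and a directed spanning tree $\mathcal T$. For the $k$-th edge $(j,i)$, with weight $a_{ij}>0$, column $k$ of the incidence matrix $E$ has $+1$ in row $j$ and $-1$ in row $i$. Column $k$ of $E_\odot^w$ has $-a_{ij}$ in row $i$ and zeros elsewhere. Write $E=E_{\mathcal T}R$, where $E_{\mathcal T}$ consists of the tree columns, and put

$$\hat L_{\mathcal O}=E_{\mathcal T}^TE_\odot^w,\qquad L_e=R^T\hat L_{\mathcal O},\qquad \hat L_e=\hat L_{\mathcal O}R^T .$$

Here $L_e$ is the edge Laplacian and $\hat L_e$ is the essential edge Laplacian of [3].

**Lemma 1.** (a) [3] The eigenvalues of $\hat L_e$ are the $N-1$ nonzero eigenvalues of the graph Laplacian. They have positive real parts.

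(b) [15] Let $\alpha,\beta>0$ and $\operatorname{Re}\lambda>0$. Both roots of $s^2+\beta\lambda s+\alpha\lambda$ have negative real parts if and only if

$$\frac{\beta^2}{\alpha}>\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}. \tag{1}$$

Let $\psi(u)=\frac12-(u-\lfloor u\rfloor)$. Its primitive $\Psi(u)=\int_0^u\psi$ takes values in $[0,\frac18]$. We use the uniform and logarithmic quantizers of [3,6]:

$$q_u(y)=y+\delta\,\psi(y/\delta),\qquad q_l(y)=y\exp\big(h\,\psi(h^{-1}\ln|y|)\big),\quad q_l(0)=0,$$

with $\delta>0$ and $0<h\le1$. An *error signal* of a scalar function $y(t)$ is a measurable $e(t)$ such that $y(t)+e(t)$ lies between the one-sided limits of the quantizer $q$ at $y(t)$.

Put $\Phi(y)=\int_0^y(q(u)-u)\,du$. Then

$$\begin{aligned}&|e|\le\delta/2, && |\Phi(y)|\le\delta^2/8 &&\text{for } q_u,\\ &|e|\le h|y|, && |\Phi(y)|\le Ch^2y^2 &&\text{for } q_l.\end{aligned} \tag{2}$$

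For the last bound, write $q_l(u)-u=h^2u^2\frac{d}{du}\Psi(h^{-1}\ln u)+O(h^2u)$ for $u>0$ and integrate by parts. The bounds on $\Phi$ are the information that the sector method discards.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the quantization interval, the nonlinearity or the solution.

**Lemma 2.** Let $y$ be absolutely continuous on a compact interval $I$, with error signal $e$. Let $\bar y\in C^2(I)$, and suppose that $\ddot{\bar y}$ has at most $M$ zeros. If

$$|\dot{\bar y}|\ge\eta>0,\qquad |e|\le b_0,\qquad |\Phi(y)|\le b_1,\qquad |\dot y-\dot{\bar y}|\le b_2$$

on $I$, then $\left|\int_Ie\,dt\right|\le\big((M+3)b_1+|I|b_0b_2\big)/\eta$.

*Proof.* We have $\frac d{dt}\Phi(y)=e\dot y$ almost everywhere. Away from the jumps of $q$ this is the chain rule. The jumps form a countable set, and both sides vanish almost everywhere on its preimage. Hence

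$$e=\frac{1}{\dot{\bar y}}\frac{d}{dt}\Phi(y)-\frac{e\,(\dot y-\dot{\bar y})}{\dot{\bar y}} .$$

Integrate the first term by parts. The boundary terms are at most $2b_1/\eta$, and $1/\dot{\bar y}$ has total variation at most $(M+1)/\eta$. The second term contributes at most $|I|b_0b_2/\eta$. ∎

**Lemma 3.** Fix $\tau>0$ and a real monic polynomial $\chi$ of degree $p$ with $\chi(0)\neq0$. Let $\bar y$ be a real solution of $\chi(d/dt)\bar y=0$ with $Y=\max_{[0,\tau]}|\bar y|>0$. Then $\ddot{\bar y}$ has at most $C$ zeros in $[0,\tau]$.

Moreover, there is $\eta_0>0$ such that, for $\eta\le\eta_0$, the set $\{|\dot{\bar y}|<\eta Y\}$ consists of at most $C$ intervals of total length at most $C\eta^{1/(p-1)}$. It is empty if $p=1$. The constants are independent of $\bar y$ and locally uniform in $\chi$.

*Proof.* The vectors $V_i=(\bar y^{(i)},\dots,\bar y^{(i+p-1)})$ satisfy $\dot V_i=V_{i+1}=M_\chi V_i$, where the companion matrix $M_\chi$ is invertible. By equivalence of norms on the solution space, $|V_i(t)|$ is comparable to $Y$ for $0\le i\le3$ and $t\in[0,\tau]$.

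We can therefore split $[0,\tau]$ into at most $C$ intervals with two properties. On each, $|\bar y^{(j)}|\ge cY$ for some $1\le j\le p$, and $\bar y^{(j')}$ has no zero for some $2\le j'\le p+1$.

Rolle's theorem now bounds the number of zeros of $\ddot{\bar y}$, and hence the number of components of the sublevel set. Intervals with $j=1$ miss that set when $\eta$ is small. On the others, apply to a multiple of $\dot{\bar y}$ the standard estimate [14]: if $|g^{(m)}|\ge1$ on an interval, then $\{|g|\le\eta\}$ has measure at most $C_m\eta^{1/m}$. ∎

The next function measures the error accumulated at a turning point.

**Lemma 4.** The limit

$$Z(\theta)=\lim_{K\to\infty}\int_{-K}^{K}\psi(\theta-u^2/2)\,du$$

exists, with error $O(1/K)$ uniformly in $\theta$. It is continuous and 1-periodic, and

$$Z(\theta)=\sum_{j\ge1}\frac{\sin(2\pi j\theta-\pi/4)}{\pi j^{3/2}}=2\sqrt2\,\zeta(-\tfrac12,\theta),\qquad 0<\theta\le1, \tag{3}$$

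where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function. In particular, $Z$ has mean zero and a finite left derivative everywhere, and $\min Z=Z(0)=-\zeta(3/2)/(\sqrt2\,\pi)$.

*Proof.* The integrand equals $-u^{-1}\frac d{du}\Psi(\theta-u^2/2)$, so integration by parts bounds the tails by $O(1/K)$. The truncated integrals are continuous by dominated convergence.

The Fourier series of $\psi$ is $\sum_{j\ge1}\sin(2\pi j\theta)/(\pi j)$. Multiplying its Fourier coefficients by the Fresnel integrals $\int e^{-\pi iju^2}du=j^{-1/2}e^{-i\pi/4}$ gives the series in (3). The second equality is Hurwitz's formula [16, Theorem 12.6].

Finally, $\zeta(-\frac12,\theta)$ is smooth for $\theta>0$, with second derivative $-\frac14\zeta(\frac32,\theta)<0$. Thus $Z$ is concave on $[0,1]$ and is smallest at the endpoints. ∎

## 3. Quantized Edge Agreement beyond the Sector Bound

### 3.1 Problem Formulation

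Consider agents with $x_i,v_i\in\mathbb R^n$ and

$$\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i,t)+\sum_j a_{ij}\big(\alpha\, q(x_j-x_i)+\beta\, q(v_j-v_i)\big),$$

where $\alpha,\beta>0$ and $q$ acts componentwise. The function $f$ is continuous and satisfies

$$|f(x,v,t)-f(x',v',t)|\le\xi_1|x-x'|+\xi_2|v-v'|.$$

Put $\xi=(\xi_1^2+\xi_2^2)^{1/2}$. Let $z$ collect the relative positions and velocities on the tree edges, and let $y$ collect those on all edges. The reduced model of [3] is

$$\dot z=\mathcal Az+\mathcal Be+\mathcal F,\qquad y=\mathcal Cz,\qquad |\mathcal F|\le\xi|z|, \tag{4}$$

with

$$\mathcal A=\begin{bmatrix}0&I\\-\alpha\hat L_e&-\beta\hat L_e\end{bmatrix},\quad \mathcal B=\begin{bmatrix}0&0\\-\alpha\hat L_{\mathcal O}&-\beta\hat L_{\mathcal O}\end{bmatrix},\quad \mathcal C=\begin{bmatrix}R^T&0\\0&R^T\end{bmatrix},$$

each tensored with $I_n$. By Lemma 1(a), $\mathcal A$ is invertible.

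We call the components $y_k$ *channels*. A *solution* is a locally absolutely continuous trajectory for which each $e_k$ is an error signal of $y_k$. This includes all Filippov and Krasovskii solutions, so solutions exist from every initial state [17]. They extend to all $t\ge0$ by linear growth.

We study the ideal rate, the quantized rate and the agreement radius:

$$\gamma=-\max\operatorname{Re}\operatorname{spec}\mathcal A,\qquad \gamma_q=\inf_{z}\liminf_{t\to\infty}\frac{-\ln|z(t)|}{t},\qquad \mathcal R=\sup_z\limsup_{t\to\infty}|z(t)| .$$

The infimum is over nonzero solutions with $q=q_l$, and the supremum is over solutions with $q=q_u$. If $\gamma_q>0$, every solution reaches edge agreement exponentially.

Let $S$ be the real spectral subspace of $\mathcal A$ for the eigenvalues with real part $-\gamma$. Write $z=z_1+z_2$, with $z_1\in S$ and $z_2$ in the complementary spectral subspace. Define the cone

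$$\mathcal K=\{z\ne0:|z_2|\le|z_1|\}.$$

The exact results concern $f=0$. The $n$ coordinates then evolve independently, so those results are stated for $n=1$. They use the following condition, which persists under small changes of the gains.

**Assumption 1.** For $n=1$, the eigenvalues of $\mathcal A$ with largest real part are a simple pair $s=-\gamma+i\omega$ and $\bar s$, with $\omega>0$.

### 3.2 Main Results

#### Cancellation on an arbitrary graph

**Lemma 5.** Let $q=q_l$, and let $\varepsilon=h+\xi$ be small. Fix $K,\tau>0$. Let $U$ be an $\mathcal A$-invariant subspace on which $\chi(\mathcal A)=0$, with $\chi$ as in Lemma 3. If $\operatorname{dist}(z(t_0),U)\le K\varepsilon|z(t_0)|$, then

$$|z(t_0+t)-e^{\mathcal At}z(t_0)|\le C(\xi+h^{1+1/p})|z(t_0)|,\qquad 0\le t\le\tau .$$

*Proof.* Take $t_0=0$. All bounds used below are homogeneous, so we may measure states in units of $|z(0)|$.

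Let $\bar z(t)=e^{\mathcal At}\bar z(0)$, where $\bar z(0)$ is the point of $U$ nearest to $z(0)$. Gronwall's inequality gives

$$|z-\bar z|+|\dot z-\dot{\bar z}|\le C\varepsilon\quad\text{on }[0,\tau].$$

Fix a channel $y_k$. Let $\bar y_k$ be the corresponding component of $\mathcal C\bar z$, and let $Y=\max|\bar y_k|\le C$. If $Y\le\varepsilon$, then $|e_k|\le C\varepsilon^2$.

Otherwise $|y_k|\le CY$. Take $\eta=\eta_0\varepsilon^{1-1/p}$ in Lemma 3. The set $\{|\dot{\bar y}_k|<\eta Y\}$ contributes at most $C\varepsilon^{1+1/p}$ to $\int|e_k|$. On any subinterval of its complement, Lemma 2 and (2) give

$$\Big|\int e_k\Big|\le C\,\frac{\varepsilon^2Y^2+\varepsilon^2Y}{\eta Y}\le C\varepsilon^{1+1/p}.$$

The complement has at most $C$ components. In both cases, therefore, $\sup_{t\le\tau}\left|\int_0^te_k\right|\le C\varepsilon^{1+1/p}$.

Insert this in the variation of constants formula and integrate the term containing $e$ by parts. The term containing $\mathcal F$ is $O(\xi)$, and $\varepsilon^{1+1/p}\le C(\xi+h^{1+1/p})$. ∎

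**Lemma 6.** Let $q=q_l$, let $h+\xi$ be small, and put $d=2N-2$. Every nonzero solution has one of the following properties.

- It is *fast*: it decays at rate at least $\gamma+c$.
- It is *aligned*: $|z_2(t)|\le C(\xi+h^{1+1/d})|z_1(t)|$ for all large $t$.

Every solution starting in $\mathcal K$ is aligned.

*Proof.* Let $\sigma$ be the smallest singular value of $e^{\mathcal A\tau}$ on $S$, so that $\sigma\le e^{-\gamma\tau}$. Choose $\tau$ so large that $e^{\mathcal A\tau}$ has norm less than $\sigma/4$ on the complementary subspace.

Apply Lemma 5 on the whole space, taking for $\chi$ the characteristic polynomial of $\mathcal A$ for $n=1$. Both spectral components of $z((j+1)\tau)-e^{\mathcal A\tau}z(j\tau)$ then have norm at most

$$\sigma\nu\big(|z_1(j\tau)|+|z_2(j\tau)|\big),\qquad \nu=C(\xi+h^{1+1/d})\le\tfrac18 .$$

If $|z_2(j\tau)|>|z_1(j\tau)|$ for every $j$, then $|z_2|$ is multiplied by at most $\sigma/2$ at each step. The solution is then fast.

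Otherwise $\varrho_j=|z_2(j\tau)|/|z_1(j\tau)|\le1$ for some $j$, and

$$\varrho_{j+1}\le\frac{\varrho_j/4+2\nu}{1-2\nu}\le\frac{\varrho_j}2+4\nu\le1 .$$

By induction, $\limsup\varrho_j\le8\nu$. Lemma 5 extends this bound, up to a constant, to intermediate times. ∎

**Theorem 1.** Fix a digraph with a spanning tree, a dimension $n$ and gains $\alpha,\beta>0$. Let $p$ be the degree of the minimal polynomial of $\mathcal A|_S$, and let $J$ be the size of its largest Jordan block. For the logarithmic quantizer and all sufficiently small $h+\xi$,

$$|\gamma_q-\gamma|\le C\,(\xi+h^{1+1/p})^{1/J}.$$

Under Assumption 1 this becomes

$$|\gamma_q-\gamma|\le C(\xi+h^{3/2}), \tag{5}$$

uniformly for nearby gains.

*Proof.* Put $\nu=\xi+h^{1+1/p}$. For an aligned solution and large $t$, Lemma 5 applies with $U=S$ and gives

$$z_1(t+1)=e^{\mathcal A}z_1(t)+O(\nu)|z_1(t)| .$$

The eigenvalues of $e^{\gamma}e^{\mathcal A}|_S$ have modulus one. Rescale a Jordan basis so that the nonzero superdiagonal entries equal $\vartheta=\nu^{1/J}$. The Euclidean norm $\|\cdot\|$ of the new coordinates satisfies $c|z_1|\le\|z_1\|\le C\vartheta^{1-J}|z_1|$. Hence

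$$\ln\|z_1(t+1)\|-\ln\|z_1(t)\|=-\gamma+O(\vartheta+\nu\vartheta^{1-J})=-\gamma+O(\vartheta).$$

Every aligned solution therefore has rate $\gamma+O(\vartheta)$. Such solutions exist, and fast solutions have a larger rate. This proves the first claim.

Under Assumption 1 we have $p=2$ and $J=1$. The spectral projections, eigenvectors and polynomials used above then vary continuously with the gains, so the constants are locally uniform. ∎

**Remark 1.** The proof uses only the form (4) and the invertibility of $\mathcal A$. The first estimate of Theorem 1 thus applies to any continuous-time linear loop with an invertible closed-loop matrix and these scalar logarithmic quantizers.

#### The contribution of the turning points

From now on $f=0$, $n=1$, and Assumption 1 holds. Then $s^2+\beta\lambda s+\alpha\lambda=0$ for a simple eigenvalue $\lambda$ of $\hat L_e$, and $2s+\beta\lambda\ne0$.

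Choose right and left eigenvectors $\hat r,\hat l$ of $\hat L_e$ with $\hat l\hat r=1$. Then $r^e=R^T\hat r$ and $l^e=\hat l\hat L_{\mathcal O}/\lambda$ are right and left eigenvectors of the edge Laplacian, and $l^er^e=1$. The corresponding eigenvectors of $\mathcal A$ are

$$r=\begin{bmatrix}\hat r\\ s\hat r\end{bmatrix},\qquad l=\frac{[\,(s+\beta\lambda)\hat l\quad \hat l\,]}{2s+\beta\lambda},\qquad lr=1 .$$

The complex amplitude $w=2lz$ satisfies

$$z_1=\operatorname{Re}(wr),\qquad \dot w=sw+2l\mathcal Be. \tag{6}$$

Define $\rho_k=(\mathcal Cr)_k$ and $\kappa_k=(l\mathcal B)_k\rho_k$. For $1\le k\le L$,

$$\rho_k=r^e_k,\qquad \rho_{L+k}=sr^e_k,\qquad \kappa_k=-\frac{\alpha\lambda\,l^e_kr^e_k}{2s+\beta\lambda},\qquad \kappa_{L+k}=\frac{\beta s}{\alpha}\kappa_k .$$

Summing and using the equation for $s$ gives

$$\kappa:=\sum_{k=1}^{2L}\kappa_k=\frac{s(\alpha+\beta s)}{2\alpha+\beta s}. \tag{7}$$

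Below, sums over $k$ include only channels with $\rho_k\ne0$. This does not change (7).

Put $T=\pi/\omega$. Fix an angle $\varphi_0$ with $\operatorname{Re}(s\rho_ke^{i\varphi_0})\ne0$ for all these channels. A *crossing time* is a time at which $\arg w\in\varphi_0+\pi\mathbb Z$. Let $\tau_k$ be the unique zero in $(0,T)$ of $t\mapsto\operatorname{Re}(s\rho_ke^{i\varphi_0+i\omega t})$, and set

$$m_k=\frac{\omega}{|s|}\,|\rho_k|\,e^{-\gamma\tau_k}.$$

**Lemma 7.** Let $a=|w(t_0)|>0$, and use the following notation.

| Quantizer | $\varepsilon$ | $\varepsilon_k$ | $\phi_k$ |
|---|---|---|---|
| logarithmic | $h$ | $h$ | $h^{-1}\ln(am_k)$ |
| uniform | $\delta/a$ | $\delta/(am_k)$ | $am_k/\delta$ |

In the uniform case, assume that $r^e$ has no zero entry. Let $\varepsilon$ be small.

(a) Fix $K,\tau>0$. If $|z_2(t_0)|\le K\varepsilon a$, then $|z(t_0+t)-e^{\mathcal At}z(t_0)|\le C\varepsilon^{3/2}a$ for $0\le t\le\tau$.

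(b) If $t_0$ is a crossing time and $|z_2(t_0)|=o(\varepsilon)a$, then the next crossing time is $t_1=t_0+T+O(\varepsilon)$, and

$$\Delta:=\ln\frac{|w(t_1)|}{a}+i\pi-s(t_1-t_0)=\frac{2\omega}{|s|(\omega-i\gamma)}\sum_k\kappa_k\,\varepsilon_k^{3/2}Z(\phi_k)+o(\varepsilon^{3/2}). \tag{8}$$

These estimates are uniform over solutions and over nearby gains.

*Proof.* Take $t_0=0$, and put $\bar y_k(t)=\operatorname{Re}(w(0)\rho_ke^{st})$.

(a) The logarithmic case is Lemma 5 with $p=2$. In the uniform case every $\max_{[0,\tau]}|\bar y_k|$ is comparable to $a$. By (2), $|e_k|\le\varepsilon a$ and $|\Phi|\le\varepsilon^2a^2$. The proof of Lemma 5 therefore applies with the same bounds.

(b) By (6), $\frac d{dt}\arg w=\omega+O(\varepsilon)$. This gives the estimate of $t_1$. Integrating $\dot w/w$ gives

$$\Delta=2\int_0^{t_1}\frac{l\mathcal Be}{w}\,dt .$$

By (a) and (4), every channel satisfies

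$$y_k-\bar y_k=o(\varepsilon)a,\qquad \dot y_k-\dot{\bar y}_k=O(\varepsilon)a. \tag{9}$$

A logarithmic channel with $\rho_k=0$ thus contributes $o(\varepsilon^2)$ to $\Delta$. Fix any other channel and a large number $K$.

*Away from the turning point.* On $[0,t_1]$ we have $|\dot{\bar y}_k(t)|\ge ca|t-\tau_k|$, by the choice of $\varphi_0$. On any interval where $|t-\tau_k|\ge K\sqrt\varepsilon$, Lemma 2 gives $\left|\int e_k\right|\le C\varepsilon^{3/2}a/K$. The function $1/w$ has supremum and total variation $O(1/a)$. Integrating by parts, this region contributes $O(\varepsilon^{3/2}/K)$ to $\int e_k/w$, with a constant independent of $K$.

*Near the turning point.* Put $X=w(0)\rho_ke^{s\tau_k}$ and $y^*=\operatorname{Re}X$. Since $\operatorname{Re}(sX)=0$,

$$X=y^*\,\frac{\omega-i\gamma}{\omega},\qquad |y^*|=am_k,\qquad \ddot{\bar y}_k(\tau_k)=-|s|^2y^* .$$

Substitute $t=\tau_k+\sqrt{\varepsilon_k}\,u/|s|$. On the remaining region $|u|\le K'$, where $K'$ is comparable to $K$. Taylor's formula and (9) give

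$$y_k=y^*\big(1-\varepsilon_ku^2/2+o(\varepsilon)\big).$$

So the quantity $h^{-1}\ln|y_k|$, respectively $|y_k|/\delta$, equals $\phi_k-u^2/2+o(1)$.

The set of $|u|\le K'$ on which $\phi_k-u^2/2$ is within $\eta$ of an integer has measure $O_K(\sqrt\eta)$, uniformly in $\phi_k$. Both quantizers are odd away from their jumps. Hence, outside a set of $u$ of measure $o(1)$,

$$e_k=y^*\varepsilon_k\big(\psi(\phi_k-u^2/2)+o(1)\big).$$

On the exceptional set $e_k=O(\varepsilon a)$, whichever value is selected at a jump. Also $w=(X/\rho_k)(1+o(1))$ in this region.

Combining the two regions and using Lemma 4,

$$\int_0^{t_1}\frac{e_k}{w}\,dt=\frac{\rho_ky^*}{X}\,\frac{\varepsilon_k^{3/2}}{|s|}\,Z(\phi_k)+O(\varepsilon^{3/2}/K)+o(\varepsilon^{3/2}).$$

Let $\varepsilon\to0$ and then $K\to\infty$. Multiplying by $2(l\mathcal B)_k$ and summing proves (8). ∎

By Lemma 6, part (b) applies at all late crossing times of an aligned solution. Between consecutive crossings $|z|$ is comparable to $|w|$ at the first of them, so the rate can be computed from these times.

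We will also use an elementary *barrier principle*. Let $I^+$ and $I^-$ be intervals of length $\ell$, with $I^+$ to the left of $I^-$. Suppose that a real sequence has steps shorter than $\ell$, moves up from points of $I^+$, and moves down from points of $I^-$. Then it cannot leave the convex hull of $I^+\cup I^-$.

**Theorem 2.** Let $f=0$ and $n=1$. Fix gains satisfying Assumption 1 with $\gamma>0$, $\operatorname{Re}\kappa\ne0$ and $\operatorname{Im}(s\kappa)\ne0$. For every $b\in(\min Z,\max Z)$ there is a sequence $h\to0$ along which

$$\gamma_q=\gamma-\frac{2\omega^2\operatorname{Im}(s\kappa)}{\pi|s|^3}\,b\,h^{3/2}+o(h^{3/2}).$$

Thus the exponent $3/2$ in (5) is sharp. There are arbitrarily small intervals with $\gamma_q>\gamma$ and arbitrarily small intervals with $\gamma_q<\gamma$.

*Proof.* Put $D=2\operatorname{Re}\kappa/|s|$. For a large integer $M$, choose $h\sim\gamma T/M$ with

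$$\gamma T=Mh+Dbh^{3/2}.$$

Then $h^{-1}\ln m_k=M(\ln m_k)/(\gamma T)+o(1)$. By Dirichlet's simultaneous approximation theorem, all these numbers tend to zero modulo one along some sequence $M\to\infty$.

Along this sequence, consider an aligned solution with late crossing times $t_0<t_1<\cdots$. Put $\theta_j=h^{-1}\ln|w(t_j)|+Mj$. By (8) and the periodicity of $Z$,

$$\Delta_j=h^{3/2}\big(\Lambda Z(\theta_j)+o(1)\big),\qquad \Lambda=\frac{2\omega\kappa}{|s|(\omega-i\gamma)} .$$

The imaginary part of the definition of $\Delta_j$ gives $t_{j+1}-t_j=T-\operatorname{Im}\Delta_j/\omega$. Its real part then gives

$$\ln\frac{|w(t_{j+1})|}{|w(t_j)|}=-\gamma T+\frac{\operatorname{Re}\big((\omega-i\gamma)\Delta_j\big)}{\omega}.$$

Consequently

$$\theta_{j+1}-\theta_j=D\sqrt h\,\big(Z(\theta_j)-b+o(1)\big).$$

The periodic function $Z-b$ takes both signs. For small $h$, the barrier principle shows that $(\theta_j)$ is bounded. Summing the last equation, every limit point of the averages of $Z(\theta_j)$ is $b+o(1)$. Finally,

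$$\ln\frac{|w(t_j)|}{|w(t_0)|}=-\gamma(t_j-t_0)+\sum_{i<j}\operatorname{Re}\Delta_i,\qquad t_j-t_0=j\,(T+o(1)).$$

Every aligned solution thus has rate $\gamma-h^{3/2}\big(b\operatorname{Re}\Lambda/T+o(1)\big)$, and fast solutions have a larger rate. Since $\operatorname{Re}\Lambda=2\omega\operatorname{Im}(s\kappa)/|s|^3$, the formula follows. Both signs occur because $\min Z<0<\max Z$. ∎

**Remark 2.** The rate estimate of [3] decreases as the quantizer becomes coarser. Under the hypotheses of Theorem 2, the actual rate is not monotone on any interval $(0,h_0)$.

#### Exact laws near the stability boundary

**Assumption 2.** The maximum of the right side of (1) over the eigenvalues of $\hat L_e$ is positive and is attained only at a simple conjugate pair $\lambda,\bar\lambda$.

This requires a nonreal eigenvalue, so it can hold only on a directed graph. Fix $\alpha$, and let $\beta_c$ give equality in (1) for this pair. Choose $\operatorname{Im}\lambda<0$.

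At $\beta=\beta_c$, the polynomial for $\lambda$ has the root $i\omega$, where $\omega^2=\alpha|\lambda|^2/\operatorname{Re}\lambda$. Its other root has real part $-\beta_c\operatorname{Re}\lambda$. By Lemma 1(b), Assumption 1 therefore holds near $\beta_c$. From (7) and $\partial s/\partial\beta=s^2/(2\alpha+\beta s)$ we obtain, at $\beta_c$,

$$\operatorname{Re}\kappa=-\frac{\alpha\beta_c\omega^2}{4\alpha^2+\beta_c^2\omega^2}<0,\qquad \frac{d\gamma}{d\beta}=\frac{2\alpha\omega^2}{4\alpha^2+\beta_c^2\omega^2}>0. \tag{10}$$

In particular, $\gamma$ is comparable to $\beta-\beta_c$.

Normalize $\hat r$ so that $\max_\varphi|\operatorname{Re}(e^{i\varphi}r)|=1$ at $\beta_c$. From here on $\kappa_k$ and $\rho_k$ denote their values at $\beta_c$. Define

$$G_h(\theta)=\frac2\pi\sum_k\operatorname{Re}\kappa_k\;Z\Big(\theta+\frac{\ln|\rho_k|}{h}\Big),\qquad G_u(\theta)=\frac2\pi\sum_k\frac{\operatorname{Re}\kappa_k}{|\rho_k|^{3/2}}\,Z(|\rho_k|\theta),$$

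$$\Gamma_+(h)=\max G_h,\qquad \Gamma_-(h)=-\min G_h,\qquad \Gamma_u=\sup G_u .$$

The contributions of different edges cannot cancel completely.

**Lemma 8.** We have $c\le\Gamma_\pm(h)\le C$ for all $h$, and $\inf G_u<0<\Gamma_u<\infty$.

*Proof.* For arbitrary phases $\varphi_k\in\mathbb R/\mathbb Z$, consider $\sum_k\operatorname{Re}\kappa_k\,Z(\theta+\varphi_k)$. Suppose that it vanishes identically. By (3), the measure with masses $\operatorname{Re}\kappa_k$ at the points $\varphi_k$ then has zero Fourier coefficients at all nonzero frequencies. It is therefore a multiple of Lebesgue measure and, being atomic, is zero. This contradicts (10).

The function has mean zero, so its maximum is positive and its minimum is negative. Compactness of the torus of phases gives the bounds on $\Gamma_\pm$.

The function $G_u$ is almost periodic with mean zero. Group its terms by the value of $|\rho_k|$. By (10), some group has a nonzero coefficient. If $\rho_*$ is the least such value, no other group contributes to the Fourier coefficient at frequency $\rho_*$. Hence $G_u\not\equiv0$, and $G_u$ takes both signs. ∎

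For a continuous 1-periodic function $g$, let $H(g)=\big(\int_0^1d\theta/g(\theta)\big)^{-1}$ if $g$ has no zero, and let $H(g)=0$ otherwise.

**Theorem 3.** Let $f=0$, $n=1$ and $q=q_l$, and let Assumption 2 hold. Put $\mu=\gamma/h^{3/2}$.

(1) As $h\to0$ and $\beta\to\beta_c$ with $\mu$ bounded,

$$\gamma_q=h^{3/2}\big(H(\mu-G_h)+o(1)\big).$$

(2) Fix $\eta>0$. For all sufficiently small $h$ and $|\beta-\beta_c|$, the following hold.

- If $\mu\ge\Gamma_+(h)+\eta$, every solution reaches agreement exponentially.
- If $-\Gamma_-(h)+\eta\le\mu\le\Gamma_+(h)-\eta$, every solution is bounded. Every solution starting in $\mathcal K$ oscillates forever, with $\liminf_{t\to\infty}|z(t)|>0$.
- If $\mu\le-\Gamma_-(h)-\eta$, every solution starting in $\mathcal K$ diverges exponentially.

In particular, let $h_*$ be the supremum of the numbers $h_1$ such that $\gamma_q>0$ for all $h<h_1$. Then $c\gamma^{2/3}\le h_*\le C\gamma^{2/3}$ as $\beta\downarrow\beta_c$.

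*Proof.* Suppose first that $\mu$ is bounded. By (10), $\ln m_k=\ln|\rho_k|+O(|\gamma|)$, and $\gamma/h\to0$. For an aligned solution put $\theta_j=h^{-1}\ln|w(t_j)|$ at its late crossing times. The real part of (8) gives

$$\theta_{j+1}-\theta_j=-T\sqrt h\,\big(\mu-G_h(\theta_j)+o(1)\big),\qquad t_{j+1}-t_j=T+o(1). \tag{11}$$

To prove (1), it suffices to consider sequences along which $\mu$ converges and the phases $h^{-1}\ln|\rho_k|$ converge modulo one. Then $\mu-G_h$ converges uniformly to a function $g$, which is a constant plus a linear combination of translates of $Z$.

Suppose that $g$ has no zero, and put $\Theta(\theta)=\int_0^\theta du/g(u)$. By (11),

$$\Theta(\theta_{j+1})-\Theta(\theta_j)=-T\sqrt h\,(1+o(1)).$$

Since $\Theta(\theta)-\theta/H(g)$ is bounded, the solution has rate $h^{3/2}(H(g)+o(1))$. Also $H(\mu-G_h)\to H(g)$.

Suppose instead that $g$ has a zero. By Lemma 4 it has a finite left derivative there, so $\int_0^1d\theta/|g|=\infty$. Thus $H(|g|+\nu)\to0$ as $\nu\downarrow0$. For fixed $\nu>0$, put $\Theta(\theta)=\int_0^\theta du/(|g(u)|+\nu)$. Then (11) gives

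$$|\Theta(\theta_{j+1})-\Theta(\theta_j)|\le T\sqrt h\,(1+o(1)).$$

The rate therefore has modulus at most $h^{3/2}H(|g|+\nu)(1+o(1))$. Also $|H(\mu-G_h)|\le H(|g|+\nu)$ eventually. Letting $\nu\downarrow0$ shows that the rate divided by $h^{3/2}$ and $H(\mu-G_h)$ both tend to zero.

Fast solutions decay at a fixed positive rate, so they do not affect $\gamma_q$. This proves (1).

For (2), first let $|\mu|$ exceed a large fixed constant. The proof of (5) shows that every aligned solution has rate $\gamma+O(h^{3/2})$, which gives the first and third cases. For bounded $\mu$, those cases follow from (11), since every step has the required sign and size at least $c\sqrt h$.

In the middle case, $\mu-G_h$ takes a value at least $\eta$ and a value at most $-\eta$. The functions $G_h$ are equicontinuous. Each period thus contains intervals of fixed length on which the steps in (11) are positive and negative, respectively. By the barrier principle, $(\theta_j)$ is bounded. Hence $|w|$ stays between two positive constants while $\arg w\to\infty$. Lemma 6 completes this case.

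The estimate of $h_*$ follows from (2) and Lemma 8. ∎

**Theorem 4.** Let $f=0$, $n=1$ and $q=q_u$. Suppose that Assumption 2 holds and that $r^e$ has no zero entry. As $\beta\downarrow\beta_c$,

$$\mathcal R=(1+o(1))\,\delta\left(\frac{\Gamma_u}{\gamma}\right)^{2/3},$$

uniformly in $\delta>0$. Moreover, there are at least $c\gamma^{-2/3}$ disjoint bands of positive amplitudes $|w|$, each of which traps all solutions from a nonempty open set of initial states.

*Proof.* By scaling, take $\delta=1$. Put $\theta_*=(\Gamma_u/\gamma)^{2/3}$. All terms $o(1)$ refer to $\gamma\downarrow0$.

*The stable component.* The error is bounded, and $\mathcal A$ is uniformly Hurwitz on the subspace complementary to $S$. So there is $K$, independent of $\beta$, with $|z_2(t)|\le K$ for all large $t$. This holds for all $t\ge0$ if $|z_2(0)|\le1$.

Fix $\tau$. When $|w(t)|$ is large, (6) shows that $|w|$ is comparable to $|w(t)|$ during the preceding $\tau$ units of time. Lemma 7(a), applied on $[t-\tau,t]$, gives

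$$|z_2(t)|\le CKe^{-c\tau}+C_\tau|w(t)|^{-1/2}.$$

For $t<\tau$ and $|z_2(0)|\le1$, it gives instead $|z_2(t)|\le C|z_2(0)|+C_\tau|w(t)|^{-1/2}$.

Let $\tau\to\infty$ sufficiently slowly as $\gamma\to0$. Then $z_2(t)=o(1)$ whenever $|w(t)|\ge\theta_*/4$. This holds at all late times on every solution, and at all times if $|z_2(0)|<\gamma$. Since $\varepsilon a=1$, Lemma 7(b) applies at the crossing times among these.

*The return map.* Put $\theta_j=|w(t_j)|$ and fix a large constant $M$. For $\theta_*/4\le\theta_j\le M\theta_*$ we have $m_k\theta_j=|\rho_k|\theta_j+O(\gamma^{1/3})$. Thus (8) gives

$$\ln\frac{\theta_{j+1}}{\theta_j}=T\theta_j^{-3/2}\big(G_u(\theta_j)-\gamma\theta_j^{3/2}+o(1)\big). \tag{12}$$

In this range $|w|$ changes by only $O(\gamma^{1/3})$ during a half turn, by Lemma 7(a). For $\theta_j\ge M\theta_*$, (8) gives

$$\ln(\theta_{j+1}/\theta_j)\le-\gamma T/2+C\theta_j^{-3/2}\le-c\gamma,$$

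provided $M$ is large enough.

*Upper bound.* Fix $0<\eta\le1/4$. At every late crossing with $\theta_j\ge(1+\eta)\theta_*$, the preceding estimates give $\ln(\theta_{j+1}/\theta_j)\le-c_\eta\gamma$. While $|w|$ exceeds this level, crossings occur at most $2T$ apart. Also $\frac d{dt}|w|\le C$ by (6).

Every solution therefore returns to this level, and afterwards exceeds it by at most a constant. By the normalization of $r$, $\mathcal R\le(1+\eta+o(1))\theta_*$.

*Lower bound.* The function $G_u$ is almost periodic and uniformly continuous. Hence there are $\ell,\ell'>0$ such that every interval of length $\ell'$ contains intervals $I^+$ and $I^-$ of length $\ell$ with

$$G_u>(1-\eta)\Gamma_u\ \text{ on } I^+,\qquad G_u<\tfrac12\inf G_u\ \text{ on } I^- .$$

On $[\theta_*/2,(1-\eta)\theta_*]$ we have $0<\gamma\theta^{3/2}\le(1-\eta)^{3/2}\Gamma_u$. In this range, (12) moves upward on each $I^+$ and downward on each $I^-$.

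Pair an interval $I^+$ with a nearby $I^-$ to its right. In this way we obtain at least $c\theta_*$ bands at mutual distance at least one. The highest lies within a constant of $(1-\eta)\theta_*$.

Start with $|z_2(0)|<\gamma$ and with $|w(0)|$ within $\ell/2$ of the midpoint of a band. The first crossing value lies in the band. By the barrier principle, so do all later ones. Between crossings, $|w|$ stays within $o(1)$ of the band. Enlarging the bands by $1/4$ at each end proves the last assertion of the theorem.

Since $\arg w$ runs through all angles, the highest band gives $\mathcal R\ge(1-\eta-o(1))\theta_*$. Let $\eta\downarrow0$. ∎

**Remark 3.** No argument based only on the size of the error can give these orders. The error $e=-\nu y$, with $\nu=1-\beta_c^2/\beta^2$, multiplies both gains by $1-\nu$ and places the network on the boundary (1). The network then has periodic solutions of every amplitude. By (10), $\nu\sim\gamma/|\operatorname{Re}\kappa|$.

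A convergence theorem valid for all errors with $|e_k|\le h|y_k|$ must therefore require $h=O(\gamma)$. A radius valid for all errors with $|e_k|\le\delta/2$ must be at least $c\delta/\gamma$. Theorems 3 and 4 improve both limits by a factor of order $\gamma^{-1/3}$.

## 4. Examples

The values below are evaluations of the formulas of Section 3. No simulation is used.

### 4.1 Directed Ring

Take a directed ring with $N\ge3$ nodes, unit weights and $\alpha=1/2$. For the eigenvalue $1-e^{2\pi ij/N}$, the right side of (1) is $\frac12\cot^2(\pi j/N)$. Assumption 2 holds, with

$$\beta_c=\tfrac12\cot\frac\pi N,\qquad \omega=1,\qquad \operatorname{Re}\kappa=-\frac{\beta_c}{2(1+\beta_c^2)} .$$

All channels have $|\rho_k|=(N-1)^{-1/2}$. By Lemma 4,

$$\Gamma_+=\frac{\zeta(3/2)\,\beta_c}{\sqrt2\,\pi^2(1+\beta_c^2)},\qquad \Gamma_u=(N-1)^{3/4}\,\Gamma_+ ,$$

independently of $h$. For fixed $N$, as $\gamma\downarrow0$, Theorems 3 and 4 give

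$$h_*\sim\left(\frac{\gamma}{\Gamma_+}\right)^{2/3},\qquad \mathcal R\sim\delta\sqrt{N-1}\left(\frac{\Gamma_+}{\gamma}\right)^{2/3}.$$

For $N=4$, $\Gamma_+\approx0.0749$.

### 4.2 The Five-Agent Network of [3]

Take the graph and gains of [3], with $f=0$. Thus $\alpha=1.64^2$, $\beta=1.64^3$, and the characteristic polynomial of $\hat L_e$ is

$$(\lambda-0.44)(\lambda^3-0.88\lambda^2+0.2547\lambda-0.028908).$$

Its roots are $0.44$ and, approximately, $0.467$ and $0.206\pm0.139i$. The dominant closed-loop pair is simple, with

$$s\approx-0.384+0.975i,\qquad \operatorname{Re}\kappa\approx-0.62,\qquad \operatorname{Im}(s\kappa)\approx-0.81 .$$

Theorems 1 and 2 apply. On this network a logarithmic quantizer changes the rate by $O(h^{3/2})$, and there are arbitrarily small intervals at which the rate is strictly better than with exact measurements.

## 5. Conclusions

For double integrators with a simple oscillatory dominant mode, the leading effect of fine quantization comes from the turning points of the edge signals. Logarithmic quantization changes the rate by $O(h^{3/2})$, and under the nondegeneracy conditions of Theorem 2 this order is attained in both directions. Near a simple stability boundary, the admissible logarithmic interval has order $\gamma^{2/3}$. If the critical mode excites every edge, the radius under uniform quantization is asymptotic to $\delta(\Gamma_u/\gamma)^{2/3}$.

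These laws are asymptotic on a fixed graph, and we do not claim uniformity in the network size. Theorem 1 also covers other dominant spectra and small Lipschitz nonlinearities, but its sharpness in those cases remains open.

## References

1. D. Zelazo, M. Mesbahi, Edge agreement: graph-theoretic performance bounds and passivity analysis, *IEEE Trans. Automat. Control* 56 (2011) 544–555.
2. Z. Zeng, X. Wang, Z. Zheng, Convergence analysis using the edge Laplacian: robust consensus of nonlinear multi-agent systems via ISS method, arXiv:1502.06732.
3. Z. Zeng, X. Wang, Z. Zheng, Edge agreement of multi-agent system with quantized measurements via the directed edge Laplacian, arXiv:1501.06678.
4. D. V. Dimarogonas, K. H. Johansson, Stability analysis for multi-agent systems using the incidence matrix: quantized communication and formation control, *Automatica* 46 (2010) 695–700.
5. M. Guo, D. V. Dimarogonas, Consensus with quantized relative state measurements, *Automatica* 49 (2013) 2531–2537.
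6. H. Liu, M. Cao, C. De Persis, Quantization effects on synchronized motion of teams of mobile agents with second-order dynamics, *Systems Control Lett.* 61 (2012) 1157–1167.
7. Z. Zeng, X. Wang, Z. Zheng, L. Zhao, Edge agreement of second-order multi-agent system with dynamic quantization via directed edge Laplacian, arXiv:1601.05921.
8. M. Fu, L. Xie, The sector bound approach to quantized feedback control, *IEEE Trans. Automat. Control* 50 (2005) 1698–1711.
9. B. Zhou, G.-R. Duan, J. Lam, On the absolute stability approach to quantized feedback control, *Automatica* 46 (2010) 337–346.
10. F. Ferrante, F. Gouaisbaut, S. Tarbouriech, On sensor quantization in linear control systems: Krasovskii solutions meet semidefinite programming, arXiv:2112.10448.
11. Y. Cao, W. Yu, W. Ren, G. Chen, An overview of recent progress in the study of distributed multi-agent coordination, arXiv:1207.3231.
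12. A. Gelb, W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*, McGraw-Hill, 1968.
13. N. M. Blachman, The intermodulation and distortion due to quantization of sinusoids, *IEEE Trans. Acoust. Speech Signal Process.* 33 (1985) 1417–1426.
14. A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.* 12 (1999) 981–1015.
15. W. Yu, G. Chen, M. Cao, Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems, *Automatica* 46 (2010) 1089–1095.
16. T. M. Apostol, *Introduction to Analytic Number Theory*, Springer, 1976.
17. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
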